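# Near-Optimal Policy Synthesis for Almost Sure Stability of MDP-Switched Linear Systems with Invertible Rational Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time switched linear systems whose mode is the state of a finite Markov decision process (MDP), and we minimize the Lyapunov exponent over memoryless randomized policies. This exponent can be discontinuous in the policy, and its infimum may be approached only as some transition probabilities vanish. We assume that the mode matrices are invertible and rational. We prove that, on each strongly connected transition graph, the exponent is Hölder continuous in the pairwise *ratios* of the stationary transition frequencies. The constants do not depend on how rare the transitions are. Consequently, for rational MDPs, the optimal exponent is computable to any accuracy $\varepsilon$, and finitely many linear programs yield an $\varepsilon$-optimal policy. For fixed state dimension and number of modes, a randomized version runs in time polynomial in the input length and $1/\varepsilon$. The method decides whether some policy gives stability with probability one, unless the optimal exponent is exactly zero. No algorithm decides all instances. Computability extends to semialgebraic model uncertainty and policy constraints.

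**Index Terms:** switched systems, Markov decision processes, Lyapunov exponents, linear programming.

## I. Introduction

A switched linear system moves among finitely many linear dynamics, called modes. In networked control and robotics, a designer can often influence the next mode without determining it. Wu, Cubuktepe, Djeumou, Xu and Topcu [1] modeled this by letting an MDP generate the modes, and called the result an MDP-JLS. A memoryless policy turns an MDP-JLS into a Markov jump linear system [2].

The basic design question is whether some policy stabilizes the system. For mean-square stability, it reduces to bilinear matrix inequalities [1]. For stability with probability one, [1] gives linear programs in the stationary transition frequencies. These are only sufficient, and they require every mode to be stable. The exact criterion is a negative Lyapunov exponent, so one wants the infimum $\lambda^*$ of that exponent over all policies.

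Evaluating the exponent on a grid of policies gives no lower bound on $\lambda^*$ without a modulus of continuity. In the usual coordinates there is none. A transition of arbitrarily small probability can change the exponent by a fixed amount [3]. Such transitions cannot be excluded, because near-optimal policies may need them.

In this paper we change coordinates. If $f_e$ is the stationary frequency of transition $e$, we use the ratios $f_e/(f_e+f_{e'})$. For invertible rational modes, the exponent is uniformly Hölder continuous in these ratios on each transition graph. Bounds on the ratios are linear constraints on $f$. Adding them to the frequency constraints of [1] gives a synthesis method whose conservatism is arbitrarily small.

**Related work.** The closest synthesis result is due to Altschuler and Parrilo [4]. For rank-one matrices, they optimize the exponent over Markov chains by a linear program over circulations. In that case the exponent is linear in $f$. For general singular matrices, no algorithm approximates even a single exponent [5], so invertibility cannot simply be dropped. Computable bounds for a fixed switching law appear in [6].

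Peres [7] proved analytic dependence on positive probabilities when the top exponent is simple. Continuity is known for two-dimensional Markov products [8], with a recent quantitative result in [9]. For independent products it holds in all dimensions [10], with a pointwise Hölder bound at simple exponents [11]. These results are local and do not control vanishing probabilities. Slow-switching limits are known for irreducible Metzler modes with one slow time scale [12]. Chitour, Mazanti, Monmarché and Sigalotti [13] compactify continuous-time Markov switching using the hierarchy of time scales in [14]. They point out that convergence of the processes does not imply convergence of the exponents. To our knowledge, computability of $\lambda^*$ for invertible modes was not known even in dimension two.

Several ingredients of our proof are classical. Ratio coordinates correspond to the conditional probability systems of game theory [15]. Congruences remove roots of unity as in Borel's neat subgroups [16]. Lemma 3 quantifies Furstenberg's argument for avoiding subspaces [17] and adds an arithmetic step in the spirit of [18].

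**Contributions.** For invertible rational modes and memoryless policies, we obtain the following.

- We prove a Hölder estimate for the exponent that is uniform over all chains with a given transition graph. The matrices need no stability, positivity, irreducibility or spectral gap.
- We compute $\lambda^*$ and a near-optimal policy to any accuracy. This takes randomized polynomial time when the dimension and number of modes are fixed. We also show that exact stabilizability is undecidable.
- We extend computability to semialgebraic uncertainty and constraints.

Section II gives definitions and Section III states the problems. Section IV proves the continuity estimate. Section V treats synthesis, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

*Notations:* $\|A\|$ is the spectral norm, $A^\top$ is the transpose, and $\otimes$ is the Kronecker product. A directed edge $e$ goes from $e^-$ to $e^+$. Self-loops are allowed.

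### A. Switched Linear Systems with MDP Switching

An MDP $(S,\hat s,\Sigma,T)$ has modes $S=\{1,\dots,N\}$, an initial mode $\hat s$, finitely many actions $\Sigma$, and transition probabilities $T(i,\sigma,j)$. An MDP-JLS adds the dynamics
$$x(k+1)=A_{s_k}x(k),\qquad x(k)\in\mathbb R^n .$$
A *policy* $\pi$ chooses an available action $\sigma$ in mode $i$ with probability $\pi(i,\sigma)$. It induces the transition matrix $P_{ij}=\sum_\sigma T(i,\sigma,j)\pi(i,\sigma)$.

**Standing assumption.** The matrices $A_i$ are invertible and rational, and $L\ge2$ bounds their total bit length. In algorithmic statements, $T$ is rational.

### B. Flows and Lyapunov Exponents

**Definition 1.** A *flow* on a strongly connected graph with at least one edge is a positive vector $f=(f_e)$ whose inflow and outflow agree at each vertex $u$. We write $f_u$ for this common value, $|f|=\sum_ef_e$, and $\kappa(f)=|f|/\min_ef_e$.

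The *chain of $f$* leaves $u$ along $e$ with probability $f_e/f_u$. It uses $e$ with stationary frequency $f_e/|f|$. Conversely, a recurrent class of $P$ with stationary distribution $p^\infty$ carries the flow $f_{ij}=p_i^\infty P_{ij}$. For a flow on a graph of modes, the Lyapunov exponent
$$\lambda(f)=\lim_{t\to\infty}t^{-1}\ln\|A_{s_{t-1}}\cdots A_{s_0}\|$$
exists almost surely and is a constant [19].

Let $\lambda(P)$, or $\lambda(\pi)$, be the largest exponent of a recurrent class reachable from $\hat s$. The system is *stable with probability one* if $x(k)\to0$ almost surely for every $x(0)$. This holds if and only if $\lambda(P)<0$. Necessity follows from invertibility and [20, Lemma 3.4]: if the products of a bounded stationary ergodic matrix sequence tend to zero almost surely, then its exponent is negative.

**Definition 2.** The *ratio distance* between flows on the same graph is
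$$d(f,g)=\max_{e,e'}\left|\frac{f_e}{f_e+f_{e'}}-\frac{g_e}{g_e+g_{e'}}\right| .$$

### C. Algebraic Basics

We use three standard facts.

**(A1)** (Wedderburn–Malcev [21].) A complex algebra of $n\times n$ matrices containing $I$ is a direct sum $\bigoplus_\alpha\mathcal B_\alpha\oplus J$. Here $J$ is an ideal with $J^n=0$, and each $\mathcal B_\alpha$ is a subalgebra isomorphic to a full matrix algebra. Their identity elements $\iota_\alpha$ are orthogonal idempotents with sum $I$. The projections $\rho_\alpha$ onto $\mathcal B_\alpha$ are multiplicative.

**(A2)** ([22, Ch. 13].) Consider a solvable polynomial system whose degrees and numbers of equations and unknowns are bounded, with integer coefficients of bit length $\tau$. It has a solution whose coordinates are roots of nonzero integer polynomials of bounded degree and bit length at most a constant times $\tau$. The bounds are computable.

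**(A3)** (Liouville's inequality.) If a nonzero algebraic integer has degree at most $D$ and all its conjugates have modulus at most $B$, then its modulus is at least $B^{1-D}$.

## III. Problem Formulation

Put $\lambda^*=\inf_\pi\lambda(\pi)$. A stabilizing policy exists exactly when $\lambda^*<0$.

**Problem 1 (Near-optimal synthesis).** Given an MDP-JLS and a rational $\varepsilon>0$, find a number $\hat\lambda$ and a policy $\pi$ such that $|\hat\lambda-\lambda^*|\le\varepsilon$ and $\lambda(\pi)\le\lambda^*+\varepsilon$.

**Problem 2 (Synthesis under uncertainty and constraints).** Let $\mathcal X$ be a nonempty set of designs, and let $\mathcal P(\xi)$ be the nonempty set of transition matrices that design $\xi$ may induce. Compute
$$\inf_{\xi\in\mathcal X}\ \sup_{P\in\mathcal P(\xi)}\lambda(P)$$
within $\varepsilon$, and find an $\varepsilon$-optimal design.

## IV. Uniform Continuity of the Lyapunov Exponent

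This section proves the estimate on which the synthesis rests.

**Theorem 1.** *Under the standing assumption, there is an integer $c_0$, computable from $n$ and $N$ alone, such that any two flows on the same strongly connected graph of modes satisfy*
$$|\lambda(f)-\lambda(g)|\le L^{c_0}\,d(f,g)^{1/c_0}.$$

The proof is an induction over time scales. Between two rare transitions, the chain forms a long product in a smaller graph. We replace that product by a deterministic matrix built from the exponents of the smaller graph. This gives a formula for $\lambda(f)$ in which the absolute rarity of the transitions cancels.

*Conventions.* The letter $c$ denotes a positive integer, computable from $n$ and $N$, that may change between occurrences. The symbol $O(x)$ denotes a quantity of absolute value at most $L^cx$. We always take $0<\varepsilon\le1/L$. Replacing $\varepsilon$ by a power of itself turns an error $O(\varepsilon)$ into $\varepsilon$. In proofs we may therefore accept errors $O(\varepsilon)$ and assume that they are small.

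### A. The Lifted Graph

Let $p>n^2+1$ be the least prime dividing no denominator of an entry of any $A_i^{\pm1}$. Then $p=O(1)$. The *lifted graph* has the $\nu=O(1)$ vertices $(i,X)\in S\times GL_n(\mathbb F_p)$. For each $j$, it has an edge from $(i,X)$ to $(j,A_iX\bmod p)$, with *label* $(i,j)$ and matrix $A_i$. We write $A_w$ for the product along a path $w$, with later factors on the left. A *loop* is a closed path, possibly empty.

A *component* is a strongly connected component of the subgraph with labels in some set $E\subseteq S\times S$. It is *trivial* if it has no edges.

Given a flow on $E$, give each lifted edge with label in $E$ the value of its label. Since $X\mapsto A_iX$ is a bijection, inflow equals outflow at each lifted vertex, so each such edge lies on a cycle. We obtain a flow on a component, and its chain projects to the original chain. This lift preserves $\lambda$ and $d$, and multiplies $\kappa$ by $O(1)$.

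For flows on a component, any edge set $E'$, and $e\in E'$, we have
$$\frac{f_e}{\sum_{e'\in E'}f_{e'}}-\frac{g_e}{\sum_{e'\in E'}g_{e'}}=O(d(f,g)).\tag{1}$$
Indeed, let $e_*$ maximize $f$ on $E'$. If $d(f,g)\le1/4$, then $f_{e'}/f_{e_*}$ and $g_{e'}/g_{e_*}$ differ by at most $16d(f,g)$ on $E'$. Otherwise (1) is trivial.

For a component $H$ and $v\in H$, let $\Gamma$ be the group generated by the products along loops at $v$ in $H$. Let $\mathcal A=\mathcal A(H,v)$ be the complex span of these products. It is an algebra containing $\Gamma$. If $w,w'$ are paths in $H$ with the same endpoints, completing them to loops shows that
$$A_{w'}^{-1}A_w\in\Gamma\ \text{ if they start at }v,\qquad A_wA_{w'}^{-1}\in\Gamma\ \text{ if they end at }v.\tag{2}$$

**Lemma 1.**

*(a) A loop product $\gamma$ is a polynomial in $\gamma^j$ for every $j\ge1$.*

*(b) The products along loops of length $O(1)$ span $\mathcal A$.*

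*(c) For all $(H,v)$ together, we can choose the decompositions (A1), matrix units of the $\mathcal B_\alpha$, and linear extensions of the $\rho_\alpha$ to all matrices over one number field of degree at most $c$. A common denominator and all conjugates of their entries are bounded by $\exp O(1)$.*

*Proof.* (a) We have $\gamma\equiv I\pmod p$, so the eigenvalues of $\gamma$ are congruent to $1$ modulo a prime above $p$. If a quotient of two distinct eigenvalues were a root of unity, its order would therefore be a power of $p$. Its degree would be at least $p-1>n^2$, which is impossible. Thus $z\mapsto z^j$ is injective on the spectrum and has nonzero derivative there. Its local inverse expresses $\gamma$ as a holomorphic function of $\gamma^j$, hence as a polynomial.

(b) For each vertex $u$, take the span of the products along paths from $v$ to $u$ of length at most $k$. These spans stop growing once none of them grows in a step. This happens by $k=n^2\nu$.

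(c) Loops at $(i,X)$ correspond to closed mode paths at $i$ with labels in $E$ and product congruent to $I$. Hence there are at most $N2^{N^2}$ different algebras. Fix one, together with its block sizes. Take as unknowns a change from a basis in (b) to a basis adapted to (A1), its inverse, the structure constants, and the maps $\rho_\alpha$. The required identities form a polynomial system of size at most $c$, with coefficients of bit length $O(1)$. Apply (A2). ∎

### B. Products over a Long Horizon

Fix a flow $f$ on a nontrivial component $H$, normalized by $|f|=1$, and write $\kappa=\kappa(f)$. Call a vertex $v$ *heavy* if $f_v\ge|f|/(2\nu)$, and fix such a vertex.

A *lazy excursion* is the empty path with probability $1/2$. Otherwise it is a path of the chain from $v$ to its first return. Let $Z_k\in\mathcal A$ be the product along $k$ independent lazy excursions, and let $\tau_k$ be their total length.

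**Lemma 2.** *From any initial vertex, any given vertex or edge is reached in mean time $O(\kappa)$. Moreover, $\mathbb E\tau_k=k/(2f_v)\le\nu k$ and $\operatorname{Var}\tau_k=O(\kappa k)$. If $t\ge\kappa\varepsilon^{-3}$, then with probability $1-O(\varepsilon)$ each edge $e$ is used $(1+O(\varepsilon))f_et$ times in the first $t$ steps.*

*Proof.* The mean time between uses of $e$ is $1/f_e\le\kappa$. During this time the chain passes from $e^+$ to $e^-$. Following a path backwards gives the first claim for vertices. To reach an edge $e$, first reach $e^+$.

If the expected remainder of a waiting time $\tau$ never exceeds $B$, then $\mathbb E\tau^2\le2B\,\mathbb E\tau$. This gives the variance bound. It also shows that the time $t_j$ of the $j$th use of $e$ satisfies $\mathbb E(t_j-j/f_e)^2=O(\kappa^2+\kappa j/f_e)$. Apply Chebyshev's inequality with $j$ nearest to $(1\pm2\varepsilon)f_et$. ∎

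**Lemma 3.** *There is $c$ such that, for $k\ge\kappa\varepsilon^{-c}$ and every linear map $F$ from $\mathcal A$ to a normed space, with probability at least $1-2\varepsilon$,*
$$\|F(Z_k)\|=\|F\|\exp O(k/\varepsilon).$$

*Proof. Step 1.* Let $U\subset\mathcal A$ be a subspace that is not a left ideal. We show that, for every subspace $W$,
$$\mathbb P(Z_kU=W)=O\big((\kappa/k)^{1/4}\big).\tag{3}$$
Let $\Omega$ be the orbit of $U$ under left multiplication by $\Gamma$. It contains no left ideal, and we may assume $W\in\Omega$. Put $\chi_j(V)=\mathbb P(Z_jV=W)$ for $V\in\Omega$. Then $\sum_V\chi_j(V)=1$ and $\chi_{j+1}(V)=\mathbb E\chi_j(Z_1V)$. In particular, $\max\chi_j$ does not increase.

Let $X$ be the product along a nonempty excursion. By laziness,
$$\|\chi_j\|_2^2-\|\chi_{j+1}\|_2^2=\sum_V\operatorname{Var}\chi_j(Z_1V)\ge\tfrac14\,\mathbb E\|\chi_j(X\,\cdot)-\chi_j\|_2^2 .$$
Hence some $\chi=\chi_j$ with $j<k$ satisfies $\mathbb E\|\chi(X\,\cdot)-\chi\|_2^2\le4/k$.

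For a vertex $u$, put $\Omega_u=A_w\Omega$, where $w$ goes from $v$ to $u$. By (2), this does not depend on $w$. On $\Omega_u$ define $\chi^u(V)=\mathbb E\chi(YV)$, where $Y$ is the product along the chain from $u$ to its first visit to $v$. Thus $\chi^v=\chi$.

Along an excursion, consider $\chi^u(A_wV)$, where $w$ is the path so far and $u$ is its endpoint. After the first step this is a bounded martingale, so all its increments are orthogonal. An excursion uses $e$ on average $f_e/f_v$ times. Summing over $V$ gives
$$\mathbb E\|\chi(X\,\cdot)-\chi\|_2^2=\sum_e\frac{f_e}{f_v}\,\big\|\chi^{e^+}(A_e\,\cdot)-\chi^{e^-}\big\|_2^2 .$$
Each norm on the right is therefore at most $2\sqrt{\kappa/k}$. By the triangle inequality, every spanning loop product $\gamma$ of Lemma 1(b) satisfies $\|\chi(\gamma\,\cdot)-\chi\|_2\le\zeta$, where $\zeta=O(\sqrt{\kappa/k})$.

Given $V\in\Omega$, one such $\gamma$ has $\gamma V\ne V$. By Lemma 1(a), the subspaces $\gamma^iV$ are distinct. They satisfy $\chi(\gamma^iV)\ge\chi(V)/2$ for $0\le i\le\chi(V)/(2\zeta)$. Since $\chi$ sums to one, $\chi(V)^2\le4\zeta$. This proves (3).

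*Step 2.* For $r<\dim\mathcal A$, let $a_r(k)$ be the supremum of $\mathbb P(Z_k\in W)$ over subspaces of dimension at most $r$. It does not increase with $k$, and $a_0=0$.

Suppose $a_{r-1}(k)\le\varepsilon^2/9$. Then fewer than $3/\varepsilon$ subspaces $U$ of dimension $r$ have $\mathbb P(Z_k\in U)>\varepsilon$. Otherwise, by inclusion and exclusion, the union of $\lceil2/\varepsilon\rceil$ of them would have probability at least $2-1/2$. Each such $U$ is proper and contains an invertible matrix, so it is not a left ideal.

Write $Z_{2k}=\tilde Z_kZ_k$ with independent factors. The event $Z_{2k}\in W$ means $Z_k\in\tilde Z_k^{-1}W$, so (3) gives
$$a_r(2k)\le\varepsilon+O\big(\varepsilon^{-1}(\kappa/k)^{1/4}\big).$$
By induction on $r$, every proper subspace has probability at most $\varepsilon$ once $k\ge\kappa\varepsilon^{-c}$.

*Step 3.* The event $\tau_k\le\nu k/\varepsilon$ has probability at least $1-\varepsilon$. On it, the numerators and denominators of the entries of $Z_k$ are at most $\exp O(k/\varepsilon)$. This gives the upper bound.

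If some of these values form a basis of $\mathcal A$, Cramer's rule bounds the coordinates of every unit element by $\exp O(k/\varepsilon)$. Hence, for a suitable $C=O(1)$, the values with $\|F(Z_k)\|<\|F\|\exp(-Ck/\varepsilon)$ do not span $\mathcal A$. By Step 2, they have probability at most $\varepsilon$. ∎

A *sandwich map* on $\mathcal A$ has the form $a\mapsto\sum_iu_ia\tilde u_i$ with $u_i,\tilde u_i\in\mathcal A$. Its *cost* is $\sum_i\|u_i\|\|\tilde u_i\|$, which is submultiplicative under composition. Define
$$b_\alpha=\lim_{k\to\infty}k^{-1}\,\mathbb E\ln\|\rho_\alpha Z_k\|=O(1),\qquad D_k=\sum_\alpha\exp(kb_\alpha)\,\iota_\alpha .$$

**Lemma 4.** *There is $c$ such that, for $k\ge\kappa\varepsilon^{-c}$, with probability at least $1-\varepsilon$, each of $Z_k$ and $D_k$ is the image of the other under a sandwich map of cost at most $\exp(\varepsilon k)$.*

*Proof. Step 1.* Put $y_k=\mathbb E\ln\|\rho_\alpha Z_k\|$. We first show that
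$$0\le y_k-kb_\alpha\le\varepsilon k\qquad(k\ge\kappa\varepsilon^{-c}).\tag{4}$$
The left inequality is subadditivity. For $a,\tilde a\in\mathcal B_\alpha$, the map $z\mapsto a\rho_\alpha(z)\tilde a$ has norm $\|a\|\|\tilde a\|\exp O(1)$. The lower bound follows by taking for $z$ a matrix unit that joins the largest coordinates of $a$ and $\tilde a$.

Let $k_0$ be the least integer allowed in Lemma 3. Split $Z_{j+k_0+k}$ into consecutive products of $j$, $k_0$ and $k$ lazy excursions. Condition on the outer paths and apply Lemma 3 to the middle product. With probability at least $1-2\varepsilon$, the log-norm under $\rho_\alpha$ is the sum of the outer log-norms up to $O(k_0/\varepsilon)$. In all cases, invertibility bounds the loss by $O(1+\tau'+\tau'')$, where $\tau'$ and $\tau''$ are the lengths of the last two paths. Taking expectations gives
$$y_{j+k_0+k}\ge y_j+y_k-O(k_0/\varepsilon+\varepsilon k).$$
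Iterating in $j$ yields $(k+k_0)b_\alpha\ge y_k-O(k_0/\varepsilon+\varepsilon k)$. Taking $k\ge k_0/\varepsilon^2$ proves (4).

*Step 2.* Write $Z_k=B_R\cdots B_1$ with $R=\lceil\varepsilon^{-4}\rceil$ blocks, containing nearly equal numbers $s_i$ of lazy excursions. Put $\xi_i=\ln\|\rho_\alpha B_i\|-s_ib_\alpha$. For large $c$, (4) and Lemma 2 give $0\le\mathbb E\xi_i\le\varepsilon^2s_i$. They also show that $\xi_i$ and the length of block $i$ have second moments $O(s_i^2)$. With probability $1-O(\varepsilon)$, the following hold for every $\alpha$:

1. Every sum of consecutive $\xi_i$ is $O(\varepsilon k)$.
2. Every block has length at most $\varepsilon k$.
3. $\ln\|\rho_\alpha Z_k\|\ge kb_\alpha-\varepsilon k$.

The first follows from Kolmogorov's inequality and the second from Markov's inequality for the squared lengths. For the third, $\xi=\ln\|\rho_\alpha Z_k\|-kb_\alpha$ has nonnegative mean and is at most $\sum_i\xi_i$. Its negative part therefore has mean at most $\mathbb E|\sum_i\xi_i|=O(\varepsilon^2k)$.

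*Step 3.* Put $\bar Z=\sum_\alpha\rho_\alpha Z_k$. Substitute $B_i=\sum_\alpha\rho_\alpha B_i+r_i$, with $r_i\in J$, and expand. The terms without a factor $r_i$ sum to $\bar Z$. There are at most $R^c$ other nonzero terms, and each has between $1$ and $n-1$ factors $r_i$.

In such a term, each $r_i$ has norm at most $\exp O(\varepsilon k)$ by property 2. The remaining blocks form runs, each projected by a single $\rho_\alpha$. Choose the run with the largest $b_\alpha$. By property 1, the term equals $u\iota_\alpha\tilde u$ with
$$\|u\|\|\tilde u\|\le\exp(kb_\alpha+O(\varepsilon k)),$$
where $u$ or $\tilde u$ lies in $J$. Since $\exp(kb_\alpha)\iota_\alpha=\iota_\alpha D_k$, we obtain
$$Z_k=\bar Z+\Xi(D_k).$$
Here $\Xi$ is a sandwich map of cost at most $\exp O(\varepsilon k)$, and each of its terms has a factor in $J$. Also $\bar Z=\big(\sum_\alpha\exp(-kb_\alpha)\rho_\alpha Z_k\big)D_k$. This proves one direction.

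Conversely, multiplying by matrix units isolates the largest coordinate of $\rho_\alpha Z_k$ and moves it to each diagonal position. By property 3, this gives a sandwich map $\Theta$ of cost at most $\exp O(\varepsilon k)$ with $\Theta(\bar Z)=D_k$. Thus $\Theta(Z_k)=(1+\Theta\Xi)D_k$. Since $J^n=0$, we have $(\Theta\Xi)^{2n}=0$. Hence
$$D_k=\sum_{j=0}^{2n-1}(-\Theta\Xi)^j\,\Theta(Z_k),$$
again at cost at most $\exp O(\varepsilon k)$. ∎

From now on, $\rho$ is either some $\rho_\alpha$ or the identity map. Put $b_\rho=b_\alpha$ in the first case and $b_\rho=\max_\alpha b_\alpha$ in the second, and define
$$\lambda_\rho(f)=2f_vb_\rho/|f|.$$
For a path $w$ in $H$, put $\psi_\rho(w)=\ln\|\rho(A_{w''}A_wA_{w'})\|$. Here $w'$ and $w''$ are fixed shortest paths from $v$ to the start of $w$ and from its end to $v$. By (2), adding an edge at either end changes $\psi_\rho$ by $O(1)$.

**Lemma 5.** *There is $c$ such that, for $t\ge\kappa\varepsilon^{-c}$ and any initial vertex, the path $w$ formed by the first $t$ steps satisfies $|\psi_\rho(w)-t\lambda_\rho(f)|\le\varepsilon t$ with probability at least $1-\varepsilon$. In particular, $\lambda_{\mathrm{id}}(f)=\lambda(f)$.*

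*Proof.* Let $k=\lceil2f_vt\rceil$. By Lemma 2, reaching $v$ and making $k$ lazy excursions takes time $t+O(\varepsilon t)$ with probability $1-O(\varepsilon)$. Lemma 4 gives $\ln\|\rho Z_k\|=\ln\|\rho D_k\|+O(\varepsilon k)=kb_\rho+O(\varepsilon k)$ with probability at least $1-\varepsilon$. ∎

### C. Separation of Time Scales

The horizon in Lemma 5 grows with $\kappa$, which is unbounded over policies. We now remove this dependence. Keep $H,f,v,\rho$ as above. Let $Q\ge1/\varepsilon$ and $0<\eta\le Q^{-c}$ with $c$ large. Suppose the labels of $H$ are split into two nonempty classes, *slow* and *fast*, such that
$$f_e\le4Qf_{e'}\ \ (e,e'\text{ slow}),\qquad f_e\le4\eta f_{e'}\ \ (e\text{ slow},\ e'\text{ fast}).\tag{5}$$
Let $\varphi$ be the total slow flow. Then $\kappa=O(Q/\varphi)$, and $\varphi=O(\eta)f_e$ for each fast $e$.

Every fast edge $e$ lies on a cycle of fast edges. Otherwise the set reachable from $e^+$ by fast edges would have inflow at least $f_e$ and outflow at most $\varphi<f_e$. Call the components of the fast subgraph of $H$ *clusters*. Let $\varphi_K$ be the total flow of slow edges starting in cluster $K$. It is positive by strong connectivity, so $\varphi/\varphi_K=O(Q)$.

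In each cluster choose a *base vertex* $v_K$ that emits at least a fraction $2/(3\nu)$ of the fast flow of $K$. Put $\mathcal A_K=\mathcal A(K,v_K)$. For a trivial cluster, this is $\mathbb CI$. For a slow edge $e$, let $Y_e$ be the product along a path from a base vertex through $e$ to a base vertex, using fixed shortest paths inside the two clusters.

Consider slow edges $e_1,\dots,e_m$, where $e_i$ leads from cluster $K_i$ to $K_{i+1}$. Let $w'$ and $w''$ be the fixed paths from $v$ to $v_{K_1}$ and from $v_{K_{m+1}}$ to $v$. For $a_i\in\mathcal A_{K_i}$, define
$$G(a_1,\dots,a_m)=\sup\big\|\rho\big(A_{w''}\,Y_{e_m}u_ma_m\tilde u_m\cdots Y_{e_1}u_1a_1\tilde u_1\,A_{w'}\big)\big\|,\tag{6}$$
where $u_i,\tilde u_i$ range over the unit ball of $\mathcal A_{K_i}$. Call $(\alpha_1,\dots,\alpha_m)$ *admissible* if $G(\iota_{\alpha_1},\dots,\iota_{\alpha_m})\ne0$. Admissible sequences exist because $G(I,\dots,I)\neq0$. Once the clusters and base vertices are fixed, admissibility does not involve $f$.

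The *slow chain* starts in a given cluster. In cluster $K$, it chooses a slow edge $e$ starting there with probability $f_e/\varphi_K$.

**Lemma 6.** *There are $c_1,c_2$, computable from $n,N$, with the following property. Let $m=\lceil Q^{c_1}\rceil$ and $\eta\le Q^{-c_2}$. Each nontrivial cluster carries a flow $f^K$, with $f^K_e=(1+O(\eta))f_e$ and $v_K$ heavy, such that with probability $1-O(\varepsilon)$,*
$$\lambda_\rho(f)=\frac1m\ \max_{(\alpha_i)\ \mathrm{admissible}}\ \sum_{i=1}^m\theta_i\,\frac{\varphi}{\varphi_{K_i}}\,\beta_{\alpha_i}+O(\varepsilon).\tag{7}$$
*Here $e_1,\dots,e_m$ follow the slow chain, and the $\theta_i$ are exponential variables of mean one, independent of each other and of that chain. For an index $\alpha$ of $\mathcal A_K$, we put $\beta_\alpha=|f^K|\lambda_{\rho_\alpha}(f^K)$, or $\beta_\alpha=0$ if $K$ is trivial.*

*Proof.* Choose $c_1$ so that $m/\varphi\ge2\kappa\varepsilon^{-c}$, with $c\ge3$ as in Lemma 5. Put $\delta=\varepsilon^2/(m^2Q)$. We choose $c_2$ last, so $\eta$ is below any prescribed power of $\delta$.

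*Step 1: cutting the trajectory.* Cut the trajectory into pieces at its visits to base vertices. A piece is *clean* if it has no slow edge, and is a *transfer* otherwise. Let $h(u)$ be the probability of reaching a base vertex from $u$ before using a slow edge, with $h=1$ at base vertices. Let $h^*$ be the same quantity for the time-reversed chain.

Between two uses of a fast edge $e$, the mean number of slow edges is $\varphi/f_e=O(\eta)$. So the chain passes from $e^+$ to $e^-$ without a slow edge with probability $1-O(\eta)$. Following a fast path backwards gives $h=1-O(\eta)$. The same argument applies to $h^*$.

Put $\tilde f_e=h^*(e^-)f_eh(e^+)$. In the stationary chain, this is the frequency with which $e$ is used in a piece whose other edges are all fast. Let $f^K$ be the restriction of $\tilde f$ to $K$. At a non-base vertex $u$, its inflow and outflow both equal $h^*(u)f_uh(u)$. It is therefore balanced at $v_K$ too, and so it is a flow. The vertex $v_K$ is heavy for it.

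Write $z_K=f^K_{v_K}$, with $z_K=0$ for trivial $K$. Multiplying transition probabilities shows that each clean piece has $f^K$-probability equal to $f_{v_K}/z_K$ times its $f$-probability. Thus a piece conditioned to be clean is an excursion of the chain of $f^K$.

Transfers from $K$ have frequency $q_K=f_{v_K}-z_K$. This is at most $\varphi_K$ and at least the sum of $\tilde f_e$ over slow edges starting in $K$. Hence $q_K=(1-O(\eta))\varphi_K$. A transfer from $K$ contains exactly one slow edge, equal to $e$, with probability $\tilde f_e/q_K=f_e/\varphi_K+O(\eta)$. Transfers occupy a fraction $1-\sum_{e\text{ fast}}\tilde f_e=O(\eta)$ of time, so each has mean length $O(\eta Q/\varphi)$.

*Step 2: the lengths of the sojourns.* At $v_K$, repeatedly draw an empty piece, a clean piece or a transfer, with weights $z_K,z_K,q_K$. Deleting the empty pieces recovers the original chain. The $i$th transfer is then preceded by a geometric number $k_i$ of lazy excursions of $f^{K}$, where $K=K_i$. For trivial $K$ we have $k_i=0$. Otherwise $q_K/z_K=O(\eta)$, and we may take
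$$k_i=\left\lfloor\frac{\theta_i}{\ln(1+q_K/(2z_K))}\right\rfloor=(1+O(\eta))\frac{2z_K\theta_i}{\varphi_K}+O(1),\tag{8}$$
with the $\theta_i$ independent of the transfers.

Start at $v_{K_1}$. By Step 1, a coupling makes the following hold with probability $1-O(\varepsilon)$:

- Each of the first $m$ transfers has exactly one slow edge, and these edges are those of the slow chain.
- The total length of these transfers is at most $\varepsilon/\varphi$.
- We have $\varepsilon/m\le\theta_i\le m/\varepsilon$ for all $i$.

For nontrivial $K$, we have $\kappa(f^K)=O(\eta z_K/\varphi)$. By (8), for any prescribed $c$ and small enough $\eta$,
$$\delta^2k_i\ge\kappa(f^{K_i})\,\delta^{-c}\ \ (K_i\text{ nontrivial}),\qquad \delta\sum_ik_i=O(\varepsilon/\varphi).\tag{9}$$

Let $w$ be the path up to the end of the $m$th transfer. It contains exactly $m$ slow edges. By Lemma 2, its length is $(1+O(\varepsilon))m/\varphi$ with probability $1-O(\varepsilon)$. Apply Lemma 5 at time $\lceil m/\varphi\rceil$ and add or remove the remaining edges. With probability $1-O(\varepsilon)$,
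$$\psi_\rho(w)=(\lambda_\rho(f)+O(\varepsilon))\,m/\varphi.\tag{10}$$

*Step 3: replacing the long products.* Condition on the transfers and the $\theta_i$. The products along the sojourns are independent. For nontrivial $K_i$, split the $i$th product as $U_iW_i\tilde U_i$, where each outer factor has $\lceil\delta^2k_i\rceil$ lazy excursions. Let $k_i'$ be the number left in $W_i$. For trivial $K_i$, all three factors are $I$, and we put $k_i'=0$ and $b_\alpha=0$.

The matrix defining $\psi_\rho(w)$ is multilinear in the $U_i$ and $\tilde U_i$. Apply Lemma 3 with accuracy $\delta$ to one of them at a time, regarding the value as a multilinear map in the others. Condition (9) permits this. Except with probability $4m\delta$, replacing all these factors by suprema over unit balls changes the log-norm by $O(\delta\sum_ik_i)$.

By (2), the product along the $i$th transfer is $a\,Y_{e_i}\tilde a$, with $a\in\mathcal A_{K_{i+1}}$ and $\tilde a\in\mathcal A_{K_i}$. The log-norms of $a^{\pm1}$ and $\tilde a^{\pm1}$ are $O(1)$ times the length of that transfer. We absorb these factors into the neighboring suprema. The last factor $a$ is removed at the same cost, because $A_{w''}aA_{w''}^{-1}\in\Gamma$. Therefore
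$$\psi_\rho(w)=\ln G(W_1,\dots,W_m)+O(\varepsilon/\varphi).$$

Applying a sandwich map to one argument multiplies $G$ by at most its cost. By Lemma 4 with accuracy $\delta$, and by (9), we may replace each $W_i$ by the matrix $D_{k_i'}$ of its cluster. The additional error is $O(\varepsilon/\varphi)$, except with probability $m\delta$.

Next use $D_k=\sum_\alpha\exp(kb_\alpha)\iota_\alpha$ for an upper bound and $\iota_\alpha D_k=\exp(kb_\alpha)\iota_\alpha$ for a lower bound. This gives
$$G(D_{k_1'},\dots,D_{k_m'})=\exp(O(m))\max_{(\alpha_i)}\ \exp\Big(\sum_ik_i'b_{\alpha_i}\Big)\,G(\iota_{\alpha_1},\dots,\iota_{\alpha_m}).$$
The last factor is either zero or $\exp O(m)$. Indeed, if it is nonzero, then the matrix in (6) is nonzero for some choice of $u_i,\tilde u_i$ among the spanning products of Lemma 1(b). Lemma 1(c) and (A3) bound a nonzero entry from below.

Finally, $b_\alpha=\beta_\alpha/(2z_K)$ for nontrivial $K$, and $m=O(\varepsilon/\varphi)$ because $\varphi=O(\eta)$. Using (8) and (9), we obtain
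$$\psi_\rho(w)=\max_{(\alpha_i)\ \mathrm{admissible}}\ \sum_i\frac{\theta_i\beta_{\alpha_i}}{\varphi_{K_i}}+O(\varepsilon/\varphi).$$
Comparison with (10) proves (7). ∎

### D. Proof of Theorem 1

We prove the following by induction on $r\le N^2$.

*Claim.* There is $c$ with the following property. Let $f,g$ be flows on a component $H$ with at most $r$ labels, and let $v$ be heavy for both. Suppose $f_e\le f_{e'}/\varepsilon$ whenever $e,e'$ have the same label. If $d(f,g)\le\varepsilon^c$, then $|\lambda_\rho(f)-\lambda_\rho(g)|\le\varepsilon$ for every $\rho$.

For $r=0$ there is nothing to prove. Let $r\ge1$ and normalize $|f|=|g|=1$. For a large integer $c_3$, put $Q_1=1/\varepsilon$ and $Q_{j+1}=Q_j^{c_3+1}$. Write $f_{\min}=\min_ef_e$, and consider the intervals
$$(Q_jf_{\min},\,Q_{j+1}f_{\min}],\qquad1\le j\le2r+1 .$$
The values of $f$ on one label meet at most two of them. So some interval, say the $j$th, contains no value. Put $Q=Q_j$ and $\eta=Q^{-c_3}$. Call edges below this interval slow and edges above it fast. Edges with the same label lie on the same side. Choose $c$ so large that $\varepsilon^c\le1/Q_{2r+2}$. Then $d(f,g)\le\eta$, and both flows satisfy (5).

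*Case 1: there is no fast edge.* Then $\kappa(f)$ and $\kappa(g)$ are $O(Q)$. Lemma 5 applies to both at a time $t$ bounded by a power of $Q$ that does not depend on $c_3$. By (1), their transition probabilities differ by $O(\eta)$. We can therefore couple the chains to agree for $t$ steps with probability $1-O(t\eta)$. For large $c_3$, one path satisfies both conclusions of Lemma 5. Hence the exponents differ by at most $2\varepsilon$.

*Case 2: there is a fast edge.* In each cluster, choose the base vertex that emits the most fast $f$-flow. By (1), it is also a valid base vertex for $g$. Apply Lemma 6 to both flows with the same $\theta_i$. By (1), the slow chains can be coupled to agree with probability $1-O(m\eta)$. They then have the same admissible sequences.

The coefficients $\varphi/\varphi_K$ are $O(Q)$, and by (1) they differ between the two flows by $O(Q^2\eta)$. Each cluster has at most $r-1$ labels. Moreover, $d(f^K,g^K)=O(\eta)$, and the values of $f^K$ on one label are within a factor $2/\varepsilon$. For large $c_3$, the induction hypothesis applies with accuracy $\varepsilon^2/Q$. Since $|f^K|-|g^K|=O(\eta)$, the numbers $\beta_\alpha$ for the two flows differ by $O(\varepsilon^2/Q)$.

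With probability at least $1-\varepsilon$, we have $m^{-1}\sum_i\theta_i\le1/\varepsilon$. Thus, on an event of positive probability, both formulas (7) hold and their right sides differ by $O(\varepsilon)$. This proves the claim.

Now lift the flows of Theorem 1 to a common component. They are constant on labels. A vertex maximizing $f_v$ is heavy for both when $d(f,g)\le L^{-c}$, by (1). In that range, the claim gives $|\lambda(f)-\lambda(g)|\le d(f,g)^{1/c}$. Outside it, use $|\lambda|=O(1)$ and enlarge the constant. ∎

## V. Policy Synthesis for Stability with Probability One

### A. Policy Synthesis via Linear Programming

**Theorem 2.** *For rational MDPs with invertible rational modes, a deterministic algorithm solves Problem 1 and returns a rational policy. For fixed $n$ and $N$, a randomized algorithm does so with probability at least $1-\zeta$, in time polynomial in the input length, $1/\varepsilon$ and $\ln(1/\zeta)$.*

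No ergodicity or unichain assumption is needed.

*Proof.* We may assume $\varepsilon\le1/(2L)$, and it suffices to reach accuracy $10\varepsilon$. Put $M=\lceil(L^{c_0}/\varepsilon)^{c_0}\rceil$. A *cell* is given by a strongly connected edge set $E\subseteq S\times S$ and integers $m_{ee'}\in\{1,\dots,M\}$. It consists of the flows on $E$ satisfying
$$(m_{ee'}-1)(f_e+f_{e'})\le Mf_e\le m_{ee'}(f_e+f_{e'})\qquad(e,e'\in E).\tag{11}$$
There are at most $2^{N^2}M^{N^4}$ cells, and they cover all flows. By Theorem 1, $\lambda$ varies by at most $\varepsilon$ on each.

*Step 1: a value for each cell.* Find a rational flow $f$ in each nonempty cell by linear programming. Write it as a sum of at most $N^2$ simple cycles with positive weights $a_1\ge a_2\ge\cdots$. Put $R=3N^2M$ and replace each quotient $a_j/a_{j+1}$ by its minimum with $R$. The resulting flow $g$ has $\kappa(g)\le N^3R^{N^2}$.

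To compare a ratio $f_e/(f_e+f_{e'})$ with its counterpart for $g$, divide by the largest weight of a cycle through $e$ or $e'$. Each normalized weight that occurs is either unchanged or at most $1/R$ in both flows. Hence $d(f,g)\le3N^2/R=1/M$, and $|\lambda(f)-\lambda(g)|\le\varepsilon$.

By Lemma 5, there is $t\le\varepsilon^{-c}$ for which $t^{-1}\ln\|A_{s_{t-1}}\cdots A_{s_0}\|$, under the chain of $g$, is within $2\varepsilon$ of $\lambda(g)$ with probability at least $3/4$. The deterministic algorithm approximates a median of this variable by listing all paths. The randomized algorithm takes the median of independent samples, whose number is logarithmic in $1/\zeta$ and in the number of cells. Allowing $\varepsilon$ for rounding, each cell receives a value within $5\varepsilon$ of $\lambda$ throughout the cell.

*Step 2: a linear program for each cell.* Test the feasibility of (11) together with
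$$\begin{aligned}
&\hat\pi(i,\sigma)\ge0,\qquad f_{ij}=\sum_\sigma T(i,\sigma,j)\hat\pi(i,\sigma),\qquad \sum_jf_{ij}=\sum_jf_{ji},\\
&f_e\ge1\ \ (e\in E),\qquad f_e=0\ \ (e\notin E).
\end{aligned}$$
The variables are unnormalized occupation measures. Since flows can be rescaled, $f_e\ge1$ only expresses positivity. The program is feasible exactly when some policy has a recurrent class whose flow lies in the cell. On the modes of $E$, a solution gives such a policy by $\pi(i,\sigma)=\hat\pi(i,\sigma)/\sum_{\sigma'}\hat\pi(i,\sigma')$.

*Step 3: selecting the recurrent classes.* List the families of feasible cells whose mode sets are disjoint and whose union can be reached from $\hat s$ with probability one. Each family has at most $N$ members. A polynomial-time graph algorithm tests this reachability and provides a memoryless policy achieving it [23, Sec. 10.6].

Choose the family whose largest cell value $\hat\lambda$ is least. Use the rules of Step 2 on its modes and the reachability policy elsewhere. Every reachable recurrent class belongs to the family, so $\lambda(\pi)\le\hat\lambda+5\varepsilon$. Conversely, the reachable recurrent classes of any policy give a listed family. Therefore
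$$\lambda^*\le\lambda(\pi)\le\hat\lambda+5\varepsilon\le\lambda^*+10\varepsilon .$$
For fixed $n,N$, every step of the randomized algorithm takes polynomial time. ∎

The cell values depend only on the matrices and on $\varepsilon$. They can be reused for every MDP on the same modes.

**Corollary 1.** *Under the assumptions of Theorem 2, an algorithm finds a stabilizing policy whenever one exists, and certifies that none exists whenever $\lambda^*>0$.*

*Proof.* Run the deterministic algorithm with $\varepsilon=1/2,1/4,\dots$ until $|\hat\lambda|>2\varepsilon$. ∎

### B. Exact Stabilizability Is Undecidable

The remaining case $\lambda^*=0$ cannot be covered in general.

**Theorem 3.** *No algorithm decides whether some policy gives stability with probability one. This holds for invertible rational $9\times9$ modes and ergodic unichain MDPs, that is, MDPs in which every policy has a single recurrent class and that class is aperiodic.*

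*Proof.* Given pairs $(u_i,v_i)$, $1\le i\le r$, of words over $\{1,2\}$, it is undecidable whether $u_1u_{i_1}\cdots u_{i_l}=v_1v_{i_1}\cdots v_{i_l}$ for some index word $w=i_1\cdots i_l$ [24]. We may assume $u_1\ne v_1$. Following Paterson's encoding [25], write $[u]$ for the value of $u$ in base three, and put
$$B_i=\begin{bmatrix}3^{|u_i|}&0&[u_i]\\0&3^{|v_i|}&[v_i]\\0&0&1\end{bmatrix},\qquad x=\begin{bmatrix}[u_1]\\ [v_1]\\1\end{bmatrix},\qquad y=\begin{bmatrix}1\\-1\\0\end{bmatrix}.$$
The integer $y^\top B_wx$ vanishes exactly when $w$ is a solution. Put $q=y^\top x\ne0$, and let $F=xy^\top/q$, which is a projection. Define the invertible modes
$$A_0=\tfrac12(I+F\otimes F),\qquad A_i=2q^2\,B_i\otimes B_i\quad(1\le i\le r).$$
From any mode, action $i\in\{0,\dots,r\}$ leads to mode $i$ or mode $0$ with probability $1/2$ each. This MDP is an ergodic unichain. Note that
$$A_0^k=2^{-k}I+(1-2^{-k})F\otimes F.\tag{12}$$

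Suppose there is no solution. A product $\Pi$ with $j$ maximal runs of $A_0$ has at least $j-1$ other factors. Expand $(y\otimes y)^\top\Pi(x\otimes x)$ using (12). Every term is a nonnegative multiple of a square. The term using $F\otimes F$ in every run is at least $(2q^2)^{j-1}2^{-j}q^{-2j}=1/(2q^2)$. So no trajectory from $x\otimes x$ tends to zero.

Suppose $w$ is a solution. Then $FB_wF=0$, so $\|A_0^jA_wA_0^l\|\le C2^{-k}$ for $j,l\ge k$, with $C$ independent of $k$. Consider the following policy. In mode $0$, it chooses a uniform action with probability $1/k$ and action $0$ otherwise. In the other modes, it chooses uniformly.

A stationary window of length $3k+|w|$ contains a bounded expected number of nonzero modes. With probability bounded below independently of $k$, the window equals $0^jw0^{3k-j}$ for some $k\le j\le2k$. The powers of $A_0$ are bounded, so the expected log-norm over the window tends to $-\infty$ as $k\to\infty$. By subadditivity, the exponent is negative for large $k$. ∎

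### C. Imperfect Model Knowledge and Constrained Policies

**Theorem 4.** *Suppose the modes are invertible and rational. Suppose $\mathcal X$ and $\{(\xi,P):P\in\mathcal P(\xi)\}$ are semialgebraic sets given by formulas with rational coefficients. Then an algorithm solves Problem 2 and returns a design with algebraic coordinates.*

*Proof.* Assign to each flow the value of the first cell containing it. Let $\hat\lambda(P)$ be the largest such value over the recurrent classes reachable from $\hat s$. Then $|\hat\lambda(P)-\lambda(P)|\le5\varepsilon$ for every stochastic matrix $P$. The function $\hat\lambda$ takes finitely many rational values on explicit semialgebraic sets. Quantifier elimination [22, Ch. 14] computes $\min_\xi\max_P\hat\lambda(P)$ and an algebraic minimizer. ∎

Theorem 4 covers the uncertainty model of [1], in which each transition probability is known within a rational tolerance and the support is known. It covers policies that must act identically in indistinguishable modes. It also covers controllers with a prescribed number of memory states, by including the memory in the mode. Bounds on an average cost, or on the probability of a linear temporal logic property, are semialgebraic and may be added.

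Theorem 1 also gives perturbation bounds that do not involve the mixing time. Part (a) below is an analogue, for matrix products, of O'Cinneide's bound for stationary distributions [26].

**Corollary 2.** *Let the modes be invertible and rational.*

*(a) If stochastic matrices satisfy $\exp(-\Delta)P\le\bar P\le\exp(\Delta)P$ entrywise, then $|\lambda(P)-\lambda(\bar P)|\le L^{c_0}(N\Delta)^{1/c_0}$.*

*(b) If $P(t)$ is polynomial in $t$ and stochastic for small $t>0$, then $\lambda(P(t))$ converges as $t\downarrow0$. The error is at most a constant times $t^{1/c_0}$.*

*Proof.* By the Markov chain tree theorem, the flow of a recurrent class is proportional to a vector of polynomials in $P$ with nonnegative coefficients and degree at most $N$. In (a), the recurrent classes coincide and each quotient $f_e/f_{e'}$ changes by a factor at most $\exp(2N\Delta)$. Hence $d\le N\Delta$. In (b), the support is constant for small $t$. The ratios are bounded rational functions of $t$, so they are Lipschitz near zero. Apply Theorem 1. ∎

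## VI. Example

The following variant of Kifer's example [3] shows why ratios are needed. Let
$$A_1=\frac34\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad A_3=\begin{bmatrix}2&1\\1&1\end{bmatrix}.$$
In mode $1$ the action selects the next mode, and modes $2$ and $3$ return to mode $1$. A policy is the pair $(a,b)$ of probabilities of selecting modes $2$ and $3$. Every mode is unstable, so the linear programs of [1] do not apply.

Let $(a,b)\to0$ with $r=b/(2a+b)\in(0,1]$ fixed. The matrices are nonnegative and $A_3$ is positive. Hence log-norms add across visits to mode $3$, up to a bounded error per visit. Between two visits, the log-norm is $\tau\ln(3/4)+|X|\ln2$ plus a term of bounded mean. Here $\tau$ is the time in mode $1$, which has mean $1/b$, and $X$ is the alternating sum of the sojourn lengths.

In the scaling limit, the sojourns are exponential with rate $a+b$. The characteristic function of $X$ then satisfies $(a+b-\mathrm i\omega)\chi(\omega)=b+a\chi(-\omega)$, so
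$$\operatorname{Re}\chi(\omega)=\frac{b(2a+b)}{b(2a+b)+\omega^2}.$$
Thus $|X|$ is exponential with mean $(b(2a+b))^{-1/2}$, and
$$\lambda(a,b)\longrightarrow\ln\tfrac34+\sqrt r\,\ln2 .$$

The occupation measures have the same limit for every $r$. Yet the limiting exponent is negative for small $r$ and positive for $r=1$. For $(a,b)\ne(0,0)$, we have $\lambda\ge\frac12\sum_ip_i^\infty\ln|\det A_i|>\ln(3/4)$, while $\lambda(0,0)=\ln(3/2)$. Therefore $\lambda^*=\ln(3/4)$. It is not attained, and it is approached only by policies converging to an unstable one.

## VII. Conclusion

For invertible rational modes, the Lyapunov exponent on each transition graph is uniformly Hölder continuous in the ratios of the transition frequencies. The best almost sure growth rate over memoryless policies is therefore computable, and linear programs provide near-optimal policies. Exact stabilizability is undecidable.

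The constant $c_0$ given by the proof is very large, so the running-time bound is a complexity result and not a practical estimate. Two questions remain open: the best Hölder exponent, and the modulus of continuity for arbitrary real invertible modes, where the arithmetic estimates are unavailable.
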